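# Approximation Thresholds for Clustering Binary Data by the Exclusiveness of Features

Claude

*Autonomous unpublished manuscript*

**Abstract** The TotDiffVal criterion scores a partition of the columns of an $m\times n$ binary matrix into $M$ groups by how exclusive the rows are to the groups. Cerdeira and Monteiro-Henriques showed that its exact maximization is NP-hard for every fixed $M\ge2$. We determine how well it can be approximated. For $M=2$ we give a polynomial-time 2-approximation and show that every smaller constant factor is NP-hard. For every fixed $M\ge3$ we give an $O(\sqrt{\min\{m,n\}})$-approximation and show that the factor $n^{1/2-\varepsilon}$ is NP-hard for every fixed $0<\varepsilon<1/2$, even on square matrices. The hardness proofs start from a recent theorem on uniform sparsest cut, quoted from preprints of OpenAI and Bonnet. Both lower bounds also follow, without those preprints, from the Small Set Expansion Hypothesis.

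## 1 Introduction

To classify vegetation is to sort samples (relevés) into groups that can be told apart by the taxa they contain. Monteiro-Henriques (2025) turned this task into an optimization problem through the DiffVal index, which rewards a taxon for being frequent in some groups and missing from the others. Cerdeira and Monteiro-Henriques (2026) showed that maximizing the sum of these indices is NP-hard for every fixed number $M\ge2$ of groups. They also developed integer programs for two groups and heuristics for general $M$. Their hardness result concerns exact optima, so it leaves open whether nearly optimal classifications can be found efficiently. We know of no earlier approximation guarantee or inapproximability bound for this criterion.

Two families of graph problems are closely related. The first asks for a partition of a graph that maximizes the sum of the densities of the parts. It has been studied with an unrestricted number of parts (Darlay et al., 2012; Bazgan et al., 2021). The second asks for large complete bipartite subgraphs or, equivalently, large all-zero submatrices. These were shown to be hard to approximate under assumptions stronger than P $\ne$ NP by Khot (2006), Ambühl et al. (2011) and Manurangsi (2017), among others. More recently, OpenAI (2026) obtained constant-factor NP-hardness for uniform sparsest cut. Bonnet (2026) applied that result to treewidth and minimum bisection, and Rashkovits (2026) to densest $k$-subgraph.

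Let $A$ be an $m\times n$ matrix with 0/1 entries, whose rows are taxa and whose columns are relevés. Write $C$ for the set of columns. The *support* $R_i\subseteq C$ of row $i$ is the set of columns in which it has a one, and we assume $d_i=|R_i|\ge1$. An $M$-partition $S=(G_1,\dots,G_M)$ divides $C$ into $M$ nonempty groups, where $2\le M\le n$. Put

$$n_k=|G_k|,\qquad c_{ik}=|R_i\cap G_k|,\qquad e_i=|\{k:c_{ik}>0\}|,\qquad z_i=\sum_{l:\,c_{il}=0}n_l .$$

In this notation the index and the criterion are

$$\mathrm{DiffVal}_i(S)=\frac1{e_i}\sum_{k=1}^M\frac{c_{ik}}{n_k}\cdot\frac{z_i}{n-n_k},\qquad \mathrm{TotDiffVal}(S)=\sum_{i=1}^m\mathrm{DiffVal}_i(S).\tag{1}$$

Let $\mathrm{OPT}_M(A)$ be the maximum of TotDiffVal over all $M$-partitions. A *$c$-approximation* is a polynomial-time algorithm that always returns an $M$-partition of value at least $\mathrm{OPT}_M(A)/c$. Our main result is the following.

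**Theorem** *Fix $0<\varepsilon<1/2$.*

*a) For $M=2$, maximizing TotDiffVal admits a 2-approximation and is NP-hard to approximate within $2-\varepsilon$.*

*b) For every fixed $M\ge3$, it admits a $12M^4\sqrt{\min\{m,n\}}$-approximation and is NP-hard to approximate within $n^{1/2-\varepsilon}$, even when $m=n$.*

The hardness statements use the sparsest cut theorem of OpenAI (2026), in the form given by Bonnet (2026, Lemma 3). Both sources are preprints. We quote the result as Theorem 6 and do not reprove it. Section 5.4 derives the same hardness statements from the Small Set Expansion Hypothesis instead. The algorithms need neither.

The reductions go through *zero blocks*, that is, pairs $I\times J$ of a row set and a column set on which a matrix vanishes. A concentration argument turns the sparsest cut gap into a gap in the sizes of zero blocks. For two groups, we build two families of taxa that can both contribute substantially only if there is a large zero block. For three or more groups, the optimum is governed by two simple quantities, one of which is the area of a zero block. We enlarge the gap in this area using walks on expanders, and keep the other quantity small using point–line incidences. All reductions are deterministic.

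Section 2 gives the algorithm for two groups and Section 3 the algorithm for more groups. Section 4 discusses the results. The hardness proofs are in the Appendix. The Theorem is the combination of Propositions 1, 2, 10 and 13.

## 2 Case $M=2$

With two groups, a row scores $d_i/|G_k|$ if its support lies inside $G_k$, and scores zero if its support meets both groups. Hence

$$\mathrm{TotDiffVal}(G_1,G_2)=f(G_1)+f(G_2),\qquad\text{where } f(G)=\frac1{|G|}\sum_{i:\,R_i\subseteq G}d_i.\tag{2}$$

We maximize $f$ over the nonempty proper subsets of $C$ by the classical minimum cut method for selection and density problems (Rhys, 1970; Goldberg, 1984).

Fix a column $w$ to be left out, and delete it together with the rows whose supports contain it. For $t\ge0$, form a network with

- an arc of capacity $d_i$ from the source to each remaining row $i$;
- arcs of infinite capacity from row $i$ to the columns of $R_i$;
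- an arc of capacity $t$ from each remaining column to the sink.

The columns on the source side of a minimum cut form a set $G$ maximizing $\sum_{R_i\subseteq G}d_i-t|G|$. We thus find a nonempty $G\subseteq C\setminus\{w\}$ with $f(G)>t$ whenever one exists. Every value of $f$ has the form $p/q$ with integers $0\le p\le mn$ and $1\le q\le n$. Trying all these values of $t$ and all $w$ gives a maximizer $G^*$ in polynomial time. (If no set is found, every nonempty proper subset is a maximizer.)

By (2), $\mathrm{OPT}_2(A)\le2f(G^*)\le2\,\mathrm{TotDiffVal}(G^*,C\setminus G^*)$, which proves the following.

**Proposition 1** *For $M=2$, maximizing TotDiffVal admits a 2-approximation.* □

## 3 A greedy algorithm for $M\ge3$

For a column $v$ and a set $J\subseteq C$, let

$$I(v,J)=\{i:v\in R_i,\ R_i\cap J=\emptyset\},\qquad \rho(v,J)=\frac{|I(v,J)|\,|J|}{n}.$$

Thus $I(v,J)\times J$ is a zero block whose rows all have a one in column $v$. The two quantities that govern the optimum are

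$$\rho=\max_{v,J}\rho(v,J),\qquad \sigma=\max_{w\in C}\ \frac1n\sum_{i:\,w\notin R_i}d_i .$$

The algorithm computes $\sigma$ exactly and estimates $\rho$ greedily. For each column $v$ and each integer $1\le D\le n/2$, it sets

$$L=\{i:v\in R_i,\ d_i\le D\},\qquad t=\lfloor n/(2D)\rfloor .$$

If $L\ne\emptyset$, it forms two sets of columns:

- $J_1$ consists of $t$ columns having the fewest ones in the rows of $L$;
- $J_2$ consists of the columns that vanish on $\min\{t,|L|\}$ arbitrarily chosen rows of $L$.

Let $\beta$ be the largest of $\sigma$ and all the numbers $\rho(v,J_1)$ and $\rho(v,J_2)$ obtained. We will show that

i) $\mathrm{OPT}_M(A)\le2M^2\max\{\rho,\sigma\}$;

ii) one can efficiently construct an $M$-partition of value at least $\sigma/M^2$ and, given $(v,J)$, one of value at least $\rho(v,J)/M^2$;

iii) $\max\{\rho,\sigma\}\le6\sqrt{\min\{m,n\}}\;\beta$.

The algorithm returns the partition of value at least $\beta/M^2$ supplied by ii). Statements i) and iii) then give its guarantee.

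**Proposition 2** *For $M\ge3$, maximizing TotDiffVal admits a $12M^4\sqrt{\min\{m,n\}}$-approximation.* □

Statements i) and ii) also yield an estimate that we use in the Appendix:

$$M^{-2}\max\{\rho,\sigma\}\le\mathrm{OPT}_M(A)\le2M^2\max\{\rho,\sigma\}\qquad(3\le M\le n).\tag{3}$$

The next three lemmas establish i), ii) and iii).

**Lemma 3** *Every $M$-partition has value at most $2M(M-1)\rho+2\sigma$.*

*Proof.* Dropping the factor $1/e_i$ in (1) and expanding $z_i$ gives

$$\mathrm{TotDiffVal}(S)\le\sum_k\sum_{l\ne k}T_{kl},\qquad T_{kl}=\frac{n_l}{n_k(n-n_k)}\sum_{i:\,c_{il}=0}c_{ik}.$$

The last sum equals $\sum_{v\in G_k}|I(v,G_l)|$, which is at most $n_kn\rho/n_l$. Hence $T_{kl}\le2\rho$ whenever $n_k\le n/2$.

At most one group has $n_k>n/2$. Taking any $w\in G_l$ in the definition of $\sigma$ bounds the same sum by $n\sigma$. For that group, therefore,

$$\sum_{l\ne k}T_{kl}\le\frac{n\sigma}{n_k}\sum_{l\ne k}\frac{n_l}{n-n_k}\le2\sigma.\qquad\square$$

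**Lemma 4** *Let $3\le M\le n$. In polynomial time one can construct an $M$-partition of value at least $\sigma/(M-1)^2$ and, given $(v,J)$, one of value at least $\rho(v,J)/(M-1)^2$.*

*Proof.* Let $w$ attain $\sigma$. Make singleton groups of $w$ and of $M-2$ other columns, and put the remaining columns in one group. Then $n_k(n-n_k)\le(M-1)n$ for all $k$. A row with $w\notin R_i$ has $z_i\ge1$ and $e_i\le M-1$, so it scores at least $d_i/((M-1)^2n)$. Summing gives the first claim.

For the second claim we may assume $\rho(v,J)>0$, so that $J\ne\emptyset$ and $v\notin J$. Take $G_1=\{v\}$ and a set $G_2\subseteq J$ of size $\min\{|J|,n-M+1\}$. Divide the remaining columns into $M-2$ nonempty groups. Since $(M-1)(n-M+1)\ge n-1\ge|J|$, we have $|G_2|\ge|J|/(M-1)$. For each row of $I(v,J)$, the term $k=1$ of (1) contributes at least $|G_2|/((M-1)n)$. Summing over these rows gives the claim. □

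**Lemma 5** $\max\{\rho,\sigma\}\le6\sqrt{\min\{m,n\}}\;\beta$.

*Proof.* Since $\sigma\le\beta$, we may assume $\rho>4\sigma$. Let $(v,J)$ attain $\rho$, and put $a=|I(v,J)|\ge\rho$. Taking any $w\in J$ in the definition of $\sigma$ gives

$$a\le\sum_{i\in I(v,J)}d_i\le n\sigma .$$

In particular $\sigma>0$, and $D=\lfloor2n\sigma/a\rfloor$ satisfies $2\le D\le n/2$. Consider the iteration with this $v$ and $D$. At least half of the rows of $I(v,J)$ have $d_i\le D$. Therefore

$$|L|\ge\frac a2,\qquad t\ge\frac n{4D}\ge\frac a{8\sigma}.$$

The submatrix $L\times J_1$ contains at most $t|L|D/n\le|L|/2$ ones. So $|I(v,J_1)|\ge a/4$ and $\beta\ge a^2/(32\sigma n)$. As $\beta\ge\sigma$, this gives $a\le\sqrt{32n}\,\beta$.

The set $J_2$ has at least $n-tD\ge n/2$ columns. So

$$\beta\ge\tfrac12\min\{t,|L|\}\ge\min\Big\{\frac a{16\sigma},\frac a4\Big\}.$$

Thus $a\le16\beta^2$ or $a\le4\beta$. Since $a\le m$, either case gives $a\le4\sqrt m\,\beta$. The lemma follows from $\rho\le a$. □

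## 4 Concluding remarks

The exact problem is NP-hard for every fixed $M\ge2$, but approximation separates two groups sharply from three. Given Theorem 6 and P $\ne$ NP, the best constant factor for $M=2$ is exactly 2, and the best exponent of $\min\{m,n\}$ for each fixed $M\ge3$ is exactly $1/2$. The same factors apply to the normalized criterion $\mathrm{TDV}=\mathrm{TotDiffVal}/m$.

The lower bounds extend to randomized procedures unless NP $\subseteq$ BPP. In particular, they cover GRASP and simulated annealing run for polynomially many steps. They are worst-case bounds and do not predict how these heuristics behave on field data. The partitions of Sections 2 and 3 can be used as starting points for any heuristic that keeps its best solution, which then inherits their guarantees. We have not optimized the factor $M^4$, and we leave open the best ratio when $M$ is a power of $n$.

## 5 Appendix

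### 5.1 Computational complexity of finding zero blocks

We start from the following result. For a vertex set $X$ of a weighted graph, $w(\partial X)$ denotes the total weight of the edges with exactly one end in $X$.

**Theorem 6** (Bonnet, 2026, Lemma 3, derived from OpenAI, 2026) *Let $\eta=1/40000$. For every fixed integer $h\ge1$ there are a constant $W$ and a polynomial-time reduction that maps a 3-CNF formula to a graph on a set $V$ of $\nu\ge2$ vertices, with nonnegative rational edge weights of total at most $W$, such that:*

- *if the formula is satisfiable, some $X\subseteq V$ has $\eta\nu\le|X|\le(1-\eta)\nu$ and $w(\partial X)\le1$;*
- *if it is unsatisfiable, every $X\subseteq V$ has $w(\partial X)\ge h|X|(\nu-|X|)/\nu^2$.*

We may assume that the graph is simple and that $W$ is an integer. Fix $0<\varepsilon<1$ and an integer $u$ with $1212/u\le\varepsilon$ and $\exp(1-u/2)<\varepsilon^2$. Apply Theorem 6 with $h=u^4$, and define the constants

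$$\omega=2W+1,\qquad L=h\omega,\qquad\lambda=\frac1{4\omega},\qquad r=4u\omega,\qquad K=u^2r^2 .$$

They satisfy $\lambda r=u$, $\lambda^2K=h$ and $K/L=4r/u$.

Let $\Omega$ be the following list of ordered pairs of vertices. Each edge $\{v,v'\}$ contributes $\lceil\nu^2w_{vv'}\rceil$ copies of each of $(v,v')$ and $(v',v)$. Each vertex $v$ contributes $L\nu$ copies of $(v,v)$. The edges contribute at most $\omega\nu^2$ pairs. Hence $L\nu^2\le|\Omega|\le2L\nu^2$, and the pairs coming from edges form a fraction at most $1/h$ of $\Omega$.

The two components of a uniformly chosen member of $\Omega$ have the same distribution, which we call $\pi$. It is a mixture in which the uniform distribution on $V$ has weight at least $1-1/h$.

For $x=((v_1,v_1'),\dots,(v_K,v'_K))\in\Omega^K$ and $y\in V^K$, put

$$\bar x=(v_1,\dots,v_K),\qquad\operatorname{dist}(x,y)=|\{j:y_j\notin\{v_j,v_j'\}\}| .$$

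Let $B$ be the 0/1 matrix with rows and columns indexed by $\Omega^K$ in which

$$B_{xx'}=1\iff\operatorname{dist}(x,\bar x')\le r .$$

Its order $b=|\Omega|^K$ is polynomial in $\nu$, because $K$ is constant. We will show that

i) if the formula is satisfiable, then for every $0<\alpha<1$ the matrix $B$ has a zero block with at least $(\alpha-\varepsilon)b$ rows and at least $(1-\alpha)b$ columns;

ii) if it is unsatisfiable, then $B$ has no zero block with at least $\varepsilon b$ rows and at least $\varepsilon b$ columns.

This gives the auxiliary result on which both of our reductions rest.

**Proposition 7** *For every fixed $0<\varepsilon<1$, a square 0/1 matrix $B$ satisfying i) and ii) can be computed from a 3-CNF formula in polynomial time.* □

A gap of this form, with $\alpha=1/2$, was obtained by Manurangsi (2017) under the Small Set Expansion Hypothesis. Repeating all rows and all columns of $B$ the same number of times preserves i) and ii). We may therefore take $b$ to be a multiple of any given constant.

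It remains to verify i) and ii).

**Lemma 8** *Statement i) holds.*

*Proof.* Let $X$ be the set given by Theorem 6 and let $p=\pi(X)$. Both $p$ and $1-p$ are at least $\eta/2$, so $p(1-p)\ge\eta/4$. For uniform $x\in\Omega^K$, the number $Z(x)$ of entries of $\bar x$ lying in $X$ is binomial with parameters $K$ and $p$. By the standard bound on binomial probabilities, each value of $Z$ has probability at most

$$\frac1{\sqrt{Kp(1-p)}}\le\frac{400}{ur}.$$

Call a pair *crossing* if exactly one of its components lies in $X$. The list $\Omega$ has at most $3\nu^2$ crossing pairs. The expected number of crossing pairs in $x$ is therefore at most $3K/L=12r/u$. By Markov's inequality, $x$ has more than $r$ of them with probability at most $12/u$.

Let $\theta$ be the least integer with $\Pr[Z\le\theta]\ge1-\alpha$, so that $\Pr[Z\ge\theta]>\alpha$. Define

$$I=\{x:Z(x)>\theta+2r\text{ and }x\text{ has at most }r\text{ crossing pairs}\},\qquad J=\{x:Z(x)\le\theta\}.$$

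If $x\in I$, more than $\theta+r$ of its pairs have both components in $X$. If $x'\in J$, at most $\theta$ entries of $\bar x'$ lie in $X$. Hence $\operatorname{dist}(x,\bar x')>r$, and $I\times J$ is a zero block. Finally, $|J|\ge(1-\alpha)b$ and

$$\frac{|I|}b\ge\alpha-(2r+1)\frac{400}{ur}-\frac{12}u\ge\alpha-\frac{1212}u\ge\alpha-\varepsilon.\qquad\square$$

The next proof adapts the induction of Talagrand (1995). The principle that a variance bound in one coordinate controls isoperimetry in high powers appears in Alon et al. (1998).

**Lemma 9** *Statement ii) holds.*

*Proof.* We first bound variances. For $\varphi:V\to[0,1]$, let $\delta(\varphi)$ be the mean of $|\varphi(v)-\varphi(v')|$ over $(v,v')\in\Omega$. Integrating the cut inequality of Theorem 6 over the level sets of $\varphi$ gives

$$\sum_{\{v,v'\}}w_{vv'}|\varphi(v)-\varphi(v')|\ge\frac h{2\nu^2}\sum_{v,v'\in V}|\varphi(v)-\varphi(v')|\ge h\operatorname{Var}_{\rm unif}\varphi .$$

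The left side is at most $L\delta(\varphi)$, because $|\Omega|\le2L\nu^2$. The description of $\pi$ as a mixture gives

$$\operatorname{Var}_\pi\varphi\le\mathbb E_\pi(\varphi-\mathbb E_{\rm unif}\varphi)^2\le\operatorname{Var}_{\rm unif}\varphi+1/h .$$

Consequently,

$$\operatorname{Var}_\pi\varphi\le\omega\,\delta(\varphi)+1/h.\tag{4}$$

Put $\kappa=1+\lambda^2/h$. We claim that every $\psi:V\to[1,1+\lambda]$ satisfies

$$\mathbb E_{(v,v')\in\Omega}\min\{\psi(v),\psi(v')\}\cdot\mathbb E_\pi(1/\psi)\le\kappa.\tag{5}$$

Write $\psi=1+\lambda\varphi$. The first factor in (5) equals $\mathbb E_\pi\psi-\lambda\delta(\varphi)/2$, and the second is at least $1/2$. For independent $v,\tilde v$ distributed as $\pi$,

$$\mathbb E_\pi\psi\cdot\mathbb E_\pi(1/\psi)=1+\frac12\,\mathbb E\frac{(\psi(v)-\psi(\tilde v))^2}{\psi(v)\psi(\tilde v)}\le1+\lambda^2\operatorname{Var}_\pi\varphi .$$

By (4), the left side of (5) is at most $1+\lambda^2\omega\delta(\varphi)+\lambda^2/h-\lambda\delta(\varphi)/4$. This equals $\kappa$, since $\lambda\omega=1/4$.

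Now define dist in the same way for sequences of any length $j$. Put $\operatorname{dist}(x,Y)=\min_{y\in Y}\operatorname{dist}(x,y)$, with value $\infty$ if $Y=\emptyset$. We show by induction on $j$ that every nonempty $Y\subseteq V^j$ satisfies

$$\mathbb E_{x\in\Omega^j}(1+\lambda)^{\operatorname{dist}(x,Y)}\le\frac{\kappa^j}{\pi^j(Y)},\tag{6}$$

where $\pi^j$ is the product measure. The case $j=0$ is trivial.

For $j\ge1$, let $Y_v=\{y\in V^{j-1}:(y,v)\in Y\}$ and $g(v)=\pi^{j-1}(Y_v)$. Let $g^*=g(v^*)>0$ be the maximum of $g$. Set $\psi=\min\{g^*/g,\,1+\lambda\}$, reading $g^*/0$ as $\infty$. If $x=(x^\circ,(v,v'))$, then

$$\operatorname{dist}(x,Y)\le\min\{\operatorname{dist}(x^\circ,Y_v),\ \operatorname{dist}(x^\circ,Y_{v'}),\ 1+\operatorname{dist}(x^\circ,Y_{v^*})\}.$$

For fixed $(v,v')$, the induction hypothesis therefore bounds the mean of $(1+\lambda)^{\operatorname{dist}(x,Y)}$ over $x^\circ$ by

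$$\frac{\kappa^{j-1}}{g^*}\min\{\psi(v),\psi(v')\}.$$

Average over $(v,v')$ and apply (5). Since $\mathbb E_\pi(1/\psi)\ge\mathbb E_\pi g/g^*=\pi^j(Y)/g^*$, we obtain (6).

Finally, let $I\times J$ be a nonempty zero block of $B$ and let $Y=\{\bar x':x'\in J\}$. Then $\pi^K(Y)\ge|J|/b$, and $\operatorname{dist}(x,Y)>r$ for all $x\in I$. By (6),

$$\frac{|I|}b\cdot\frac{|J|}b\le\kappa^K(1+\lambda)^{-r}\le\exp\Big(\frac{\lambda^2K}h-\frac{\lambda r}2\Big)=\exp(1-u/2)<\varepsilon^2.\qquad\square$$

### 5.2 Computational complexity of approximating TotDiffVal for $M=2$

Fix an integer $s\ge3$. Take $B$ from Proposition 7 with parameter $s^{-3}$, and with $b$ a multiple of $s^2$. With $\alpha=2/s$, the satisfiable case gives a zero block $I\times J$ such that

$$|I|\ge b/s,\qquad|J|\ge(1-2/s)b.\tag{7}$$

Put $p=b/s^2$, $q=sb$ and $\Lambda=(p+1)(q+1)$.

To define the columns of $A$, we build a set $P_x$ for each row $x$ of $B$ and a set $Q_y$ for each column $y$ of $B$. For every pair $(x,y)$:

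- if $B_{xy}=1$, create one column and put it in both $P_x$ and $Q_y$;
- if $B_{xy}=0$, create two columns and put one in $P_x$ and the other in $Q_y$.

Each of these sets has $b$ elements. The sets $P_x$ are pairwise disjoint, and so are the sets $Q_y$. Moreover, $P_x$ meets $Q_y$ exactly when $B_{xy}=1$. Add two disjoint sets of new columns, $H_1$ of size $pb$ and $H_2$ of size $qb$.

The matrix $A$ has two types of rows:

- for each $x$, there are $q+1$ rows with support $H_1\cup P_x$ (type 1);
- for each $y$, there are $s(p+1)$ rows with support $H_2\cup Q_y$ (type 2).

The construction takes polynomial time. We will show that

i) if the formula is satisfiable, then $\mathrm{OPT}_2(A)\ge(2-5/s)\Lambda$;

ii) if it is unsatisfiable, then $\mathrm{OPT}_2(A)\le(1+1/s)\Lambda$.

The ratio of these bounds tends to 2 as $s$ grows, which gives the following.

**Proposition 10** *For $M=2$ and every fixed $0<\varepsilon<1$, it is NP-hard to approximate the maximum of TotDiffVal within $2-\varepsilon$.* □

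To verify i) and ii), suppose that a group $G$ contains $k_1$ distinct supports of type 1 and $k_2$ of type 2. The function $f$ of (2) then takes the value

$$f(G)=\frac{\Lambda b\,(k_1+sk_2)}{|G|}.\tag{8}$$

**Lemma 11** *If the formula is satisfiable, then $\mathrm{OPT}_2(A)\ge(2-5/s)\Lambda$.*

*Proof.* Take $I\times J$ as in (7). Let $G_1=H_1\cup\bigcup_{x\in I}P_x$, and let $G_2$ be its complement. Then $|G_1|=(p+|I|)b$ and $|G_2|\le(s+2)b^2$. Since $I\times J$ is a zero block, $G_2$ contains $H_2\cup Q_y$ for every $y\in J$. By (7) and (8),

$$\frac{f(G_1)+f(G_2)}\Lambda\ge\frac{|I|}{p+|I|}+\frac{s|J|}{(s+2)b}\ge\frac s{s+1}+\frac{s-2}{s+2}\ge2-\frac5s.\qquad\square$$

**Lemma 12** *If the formula is unsatisfiable, then $\mathrm{OPT}_2(A)\le(1+1/s)\Lambda$.*

*Proof.* A group with $k_1\ge1$ has at least $(p+k_1)b$ columns, and a group with $k_2\ge1$ has at least $sb^2$ columns. Hence (8) gives

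$$\frac{f(G)}\Lambda\le\frac{k_1}{p+k_1}\quad\text{if }k_2=0,\qquad\frac{f(G)}\Lambda\le\frac{k_1}{sb}+\frac{k_2}b\quad\text{if }k_2\ge1.$$

Both bounds are at most $1+1/s$. This settles the case in which at most one group contains a support.

Suppose that both groups contain supports. Any two supports of the same type intersect. So one group contains only supports of type 1, indexed by a set $I$, and the other only supports of type 2, indexed by a set $J$. The groups are disjoint, so $I\times J$ is a zero block of $B$. Thus $|I|<b/s^3=p/s$ or $|J|<b/s^3$. The value of the partition is at most

$$\Lambda\Big(\frac{|I|}{p+|I|}+\frac{|J|}b\Big).$$

Both fractions are at most 1, and at least one is less than $1/s$. □

### 5.3 Computational complexity of approximating TotDiffVal for $M\ge3$

We use the Ramanujan graphs of Lubotzky et al. (1988) in the following form. For infinitely many fixed degrees $\Delta$, one can construct in time polynomial in $b$ a $\Delta$-regular graph on $\nu\ge b$ vertices whose transition matrix has norm at most $\xi=2/\sqrt\Delta$ on the vectors with sum zero.

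Fix $M\ge3$ and $0<\varepsilon<1/2$, and choose such a degree $\Delta\ge2^{18/\varepsilon}$. In particular, $\xi\le1/24$. Take $B$ from Proposition 7 with parameter $\xi/2$, and index its rows and its columns by $[b]=\{1,\dots,b\}$. With $\alpha=1/2$, the satisfiable case gives a zero block with at least $b/3$ rows and at least $b/3$ columns.

Label the vertices of the Ramanujan graph with elements of $[b]$, using each label $\lfloor\nu/b\rfloor$ or $\lceil\nu/b\rceil$ times. Let $t$ be the least even integer with $2^t\ge\nu$. The number of walks with $t$ steps is $N=\nu\Delta^t$, which is polynomial in $b$. For a walk $x$, let $\Gamma(x)\subseteq[b]$ be the set of labels it visits.

Choose a prime $q$ with $\sqrt N\le q\le2\sqrt N$, and assign distinct vectors $(x_1,x_2)\in\mathbb F_q^2$ to the walks $x$. Form a 0/1 matrix with rows and columns indexed by the walks, whose entry $(x,y)$ is one exactly when

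$$x_1y_1=x_2+y_2\quad\text{and}\quad B_{ij}=1\text{ for some }i\in\Gamma(x),\ j\in\Gamma(y).\tag{9}$$

Border it with an all-one row and an all-one column, and call the result $A$. Thus $m=n=N+1$. With $\rho$ and $\sigma$ as in Section 3, we will show that

i) if the formula is satisfiable, then $\rho\ge2^{-6t-7}N$;

ii) if it is unsatisfiable, then $\max\{\rho,\sigma\}\le2^{3t+5}\sqrt N$.

The choice of $\Delta$ gives $2^{9t}\le\Delta^{\varepsilon t/2}\le N^{\varepsilon/2}$. By (3), the ratio between the resulting bounds on $\mathrm{OPT}_M(A)$ is

$$\frac{2^{-9t-12}\sqrt N}{2M^4}\ge\frac{N^{1/2-\varepsilon/2}}{2^{13}M^4}.$$

We may assume that $b$, and hence $N$, exceeds any given constant. Then $n\ge M$ and the ratio exceeds $n^{1/2-\varepsilon}$, which gives the following.

**Proposition 13** *For every fixed $M\ge3$ and $0<\varepsilon<1/2$, it is NP-hard to approximate the maximum of TotDiffVal on $n\times n$ matrices within $n^{1/2-\varepsilon}$.* □

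The proofs of i) and ii) use two standard spectral estimates, which we include for completeness. The first is the walk estimate of Alon et al. (1995). The second is the eigenvalue bound for point–line incidences (see Vinh, 2011). For $I\subseteq[b]$, let $N(I)$ be the number of walks $x$ with $\Gamma(x)\subseteq I$.

**Lemma 14**

*a) If $|I|<\xi b/2$, then $N(I)\le8^t\sqrt N$. If $|I|\ge b/3$, then $N(I)\ge8^{-t-1}N$.*

*b) If $X,Y\subseteq\mathbb F_q^2$ and no pair $(x,y)\in X\times Y$ satisfies $x_1y_1=x_2+y_2$, then $|X||Y|\le q^3$.*

*Proof.* a) We may assume $I\neq\emptyset$. The vertices with labels in $I$ form a fraction $\mu$ of all vertices, where $|I|/(2b)\le\mu\le2|I|/b$. Let $P$ be the principal submatrix of the transition matrix on these vertices, and let $\mathbf e$ be the constant unit vector on them. Then

$$N(I)=N\mu\;\mathbf e^{\mathsf T}P^t\mathbf e,\qquad\|P-\mu\,\mathbf e\mathbf e^{\mathsf T}\|\le\xi .$$

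In the first case $\mu<\xi$, so $\|P\|\le2\xi$ and

$$N(I)\le N(2\xi)^t=\nu(4\sqrt\Delta)^t\le8^t\sqrt N.$$

In the second case $\mu\ge1/6$, so $\mathbf e^{\mathsf T}P\mathbf e\ge\mu-\xi\ge1/8$. Since $t$ is even, Jensen's inequality applied to the spectral decomposition of $P$ gives $\mathbf e^{\mathsf T}P^t\mathbf e\ge8^{-t}$. The bound follows.

b) Let $Q$ be the 0/1 matrix of the relation $x_1y_1=x_2+y_2$ on $\mathbb F_q^2$. It is symmetric, with row sums $q$. Two distinct rows $x,x'$ share exactly one 1 if $x_1\ne x_1'$, and none otherwise. Hence $Q^2=q\,\mathrm{Id}+\mathbf 1\mathbf 1^{\mathsf T}-F$, where $F$ is block diagonal with all-one blocks. Since $F$ is positive semidefinite, $Q$ has norm at most $\sqrt q$ on the vectors with sum zero. Therefore

$$0=\mathbf 1_X^{\mathsf T}Q\mathbf 1_Y\ge\frac{|X||Y|}q-\sqrt{q|X||Y|},$$

which gives the claim. □

**Lemma 15** *If the formula is satisfiable, then $\rho\ge2^{-6t-7}N$.*

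*Proof.* Let $I\times J$ be a zero block of $B$ with $|I|,|J|\ge b/3$. By (9), the walks $x$ with $\Gamma(x)\subseteq I$ and the walks $y$ with $\Gamma(y)\subseteq J$ form a zero block of $A$. All its rows have a one in the all-one column. By Lemma 14a,

$$\rho\ge\frac{N(I)N(J)}{N+1}\ge2^{-6t-7}N.\qquad\square$$

**Lemma 16** *If the formula is unsatisfiable, then $\max\{\rho,\sigma\}\le2^{3t+5}\sqrt N$.*

*Proof.* The all-one row does not contribute to $\sigma$. By (9), every other row has at most $q+1$ ones. Hence $\sigma\le q+1\le3\sqrt N$.

To bound $\rho$, it suffices to show that every nonempty zero block $X\times Y$ of $A$ satisfies $|X||Y|\le2^{3t+5}N^{3/2}$. Such a block avoids the border, so $X$ and $Y$ are sets of walks. The bound is immediate if either set has at most $2\cdot8^t\sqrt N$ elements. Assume that both are larger.

For $i\in[b]$ let $X_i=\{x\in X:i\in\Gamma(x)\}$, and put

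$$I=\{i:|X_i|\ge|X|/(2b)\}.$$

At most $|X|/2$ walks of $X$ visit a label outside $I$. Thus $N(I)\ge|X|/2>8^t\sqrt N$, and Lemma 14a gives $|I|\ge\xi b/2$. Define $Y_j$ and $J$ from $Y$ in the same way, so that $|J|\ge\xi b/2$.

Since the formula is unsatisfiable, $B_{ij}=1$ for some $i\in I$ and $j\in J$. Every pair in $X_i\times Y_j$ then satisfies the second condition of (9). As $X\times Y$ is a zero block, none of these pairs satisfies the first condition. Lemma 14b and $b\le\nu\le2^t$ now give

$$|X||Y|\le4b^2|X_i||Y_j|\le4b^2q^3\le32\cdot4^tN^{3/2}\le2^{3t+5}N^{3/2}.\qquad\square$$

### 5.4 An alternative starting point

Propositions 10 and 13 also hold under the Small Set Expansion Hypothesis, without Theorem 6. Assuming that hypothesis, Manurangsi (2017, Lemma 9) proves the following for every $\gamma>0$, stated there in terms of bipartite graphs. Given a 0/1 matrix $B$ of order $b$, it is NP-hard to distinguish the case in which some zero block has both sides at least $(1/2-\gamma)b$ from the case in which no zero block has both sides at least $\gamma b$. With $\gamma=\xi/2$, this is all that Section 5.3 uses.

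For Section 5.2, take $s=3\cdot2^{k-1}$ with $k$ a large constant, and replace $B$ by its Kronecker power $B^{\otimes k}$. A zero block $I\times J$ of $B$ gives the zero block

$$I^k\times\{y:y_j\in J\text{ for some }j\}$$

of $B^{\otimes k}$. In the first case its sides have densities at least $(1/2-\gamma)^k$ and $1-(1/2+\gamma)^k$. So it satisfies (7) when $\gamma$ is small enough.

In the second case, $B^{\otimes k}$ has no zero block with both densities at least $k\gamma$. This follows by induction on $k$. In a set of density at least $k\gamma$, the last coordinates whose sections have density at least $(k-1)\gamma$ form a set of density at least $\gamma$. Given such a set of rows and such a set of columns, some pair of these last coordinates therefore has entry one in $B$. The induction hypothesis, applied to the two sections, then gives an entry one in the block. Taking also $\gamma\le s^{-3}/k$ supplies both properties used in Section 5.2.
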